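# When Is Deep Attention Smooth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of one self-attention layer is well understood. Multiplying layerwise bounds, however, gives an estimate that is exponential in the depth $L$, even if all value matrices and feed-forward maps are 1-Lipschitz. We determine when this growth is real. For such networks with bounded scores, and uniformly in the sequence length $n$, the answer depends only on the attention mask. Among aperiodic masks, the growth is subexponential for every score bound if and only if the random walk on the mask has the Liouville property. Otherwise, as for bounded-degree expanders, the product bound is attained up to a constant per layer. For causal and sliding-window masks the growth is at most polynomial. For causal masks we also find the worst-case Frobenius Lipschitz constant at all depths and lengths, up to a factor $\exp O(\sqrt{\min(L,\log n)})$. Without skip connections it is $2^L$ up to depth $\frac12\log n$, and $\sqrt n$ from depth $\log n$ on.

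## 1. Introduction

Transformers (Vaswani et al., 2017) stack many self-attention layers, and Lipschitz bounds are a basic tool for studying their robustness. For one layer the picture is fairly complete. Kim et al. (2021) showed that self-attention is not globally Lipschitz. Castin, Ablin and Peyré (2024) showed that on $n$ bounded tokens its Lipschitz constant is $O(\sqrt n)$, and that it stops growing with $n$ in the mean-field regime.

Much less is known about compositions. Suppose that all token-wise parts of a Transformer are 1-Lipschitz and that its attention scores are bounded by $\beta$. Because the attention weights depend on the input, each layer can still amplify a perturbation by a factor of order $\beta$. Can this happen at every layer of a deep network?

We show that the mask decides. The softmax amplifies a perturbation at a token in proportion to the variance of the tokens it attends to, so exponential growth requires this variance to survive through depth. For uniform attention without feed-forward maps, survival is a linear question about bounded harmonic functions. Our main work is to prove that queries, keys, values and nonlinear feed-forward maps cannot change its answer.

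### 1.1 Contributions

- We prove a dichotomy in the maximum norm over tokens. Aperiodic Liouville masks give Lipschitz constants $e^{o(L)}$ for every $\beta$. All other aperiodic masks allow growth $(c\beta)^L$ (Theorem 3.1).
- For causal masks, sliding windows and image windows, we improve $e^{o(L)}$ to a polynomial in $L$. The bound does not depend on the length, the window width or the embedding dimension (Theorem 3.2). Polynomial growth does occur (Proposition 3.3).
- We determine how the Frobenius Lipschitz constant of causal attention depends jointly on $n$ and $L$ (Theorem 4.1). In particular, the $\sqrt n$ bound for one layer holds at every depth, up to $n^{o(1)}$.

### 1.2 Related Work

**Lipschitz bounds for attention.** Our starting point is Castin et al. (2024), whose Jacobian formula we use. Yudin et al. (2025) refine their single-layer estimates. Deep networks have been controlled by shrinking the residual branches with depth (Large et al., 2024) or by constraining each layer (Furuya et al., 2026). Here the residual weight and the score bound stay fixed as $L$ grows.

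**Deep masked attention.** Dong et al. (2021), Wu et al. (2024) and Karagodin et al. (2024) prove that tokens collapse with depth. The masked results concern a fixed length. They give no bound uniform in $n$, and our estimates apply long before collapse. Herasimchyk et al. (2026) and Chowdhury (2026) study position bias through products of attention matrices. Chowdhury computes the Cesàro powers that describe the Jacobian when the derivative of the scores is dropped. That derivative is the term we control. Castin et al. (2025) and Duerinckx et al. (2026) study causal mean-field limits on bounded depth intervals.

**Liouville theorems and regularity.** Several ideas in our proofs come from elsewhere. Reading attention as a backward random walk is attention rollout (Abnar and Zuidema, 2020). Kendall (1990) uses martingales to transfer Liouville theorems from harmonic functions to harmonic maps. Finding a scale of small energy and deducing regularity there is familiar from harmonic map flow (Struwe, 1988). We also use gradient estimates by coupling (Cranston, 1991) and the entropy criterion for the Liouville property (Kaimanovich and Vershik, 1983).

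### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $B_R\subset\mathbb R^d$ for the closed ball of radius $R$. For a map on $B_R^n$, the constant $\mathrm{Lip}_\infty$ refers to the norm $\max_i|x_i|$ and $\mathrm{Lip}_2$ to the Frobenius norm. Thus $\mathrm{Lip}_2\le\sqrt n\,\mathrm{Lip}_\infty$. Row $i$ of a stochastic matrix $M$ is a probability vector $M_i$. Total variation distance and relative entropy are denoted TV and KL.

## 2. Deep Self-Attention and Its Mask

### 2.1 Nonexpansive Transformers

A *mask* is a row-stochastic $n\times n$ matrix $M$. Usually $M_i$ is uniform on the tokens visible from $i$. The full mask is $M_{ij}=1/n$, and the causal mask is $M_{ij}=\mathbf 1_{j\le i}/i$.

**Definition 2.1.** Let $h\in(0,1]$ and $\beta>0$. A *nonexpansive Transformer* of depth $L$ maps $X^0\in B_R^n$ to $X^L$ by

$$q_i^t=A_tx_i^t+b_{t,i},\qquad P^t_{ij}=\frac{M_{ij}e^{q_i^t\cdot x_j^t}}{\sum_kM_{ik}e^{q_i^t\cdot x_k^t}},\qquad m_i^t=\sum_jP^t_{ij}x_j^t,$$

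$$x_i^{t+1}=\Phi_t\big((1-h)x_i^t+hV_tm_i^t\big).$$

Here $\|V_t\|\le1$, each $\Phi_t:B_R\to B_R$ is 1-Lipschitz, and $\|A_t\|R^2+|b_{t,i}|R\le\beta$.

The matrix $A_t$ is the scaled key–query product, and the $b_{t,i}$ are optional query biases. Taking $h=1$, $\Phi_t=\mathrm{id}$ and $b=0$ gives a composition of the layers studied by Castin et al. (2024).

### 2.2 Liouville and Diffusive Masks

Let $\mathcal M$ be a family of masks of arbitrary sizes.

**Definition 2.2.** The family is *Liouville* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $M\in\mathcal M$ and all real vectors $f$,

$$\|f\|_\infty\le1\ \text{ and }\ \|Mf-f\|_\infty\le\delta\quad\Longrightarrow\quad\max_i\mathrm{Var}_{M_i}(f)\le\varepsilon.$$

It is *aperiodic* if $\|M^{t+1}-M^t\|_{\infty\to\infty}\to0$ uniformly over $\mathcal M$.

The first condition is a uniform version of the statement that bounded harmonic functions are constant. The second holds when all diagonal entries are at least some $c>0$: expand the powers of $M=cI+(1-c)M'$ binomially. Set

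$$\zeta(t)=\sup\big\{\mathrm{Var}_{M_i}(M^tf):M\in\mathcal M,\ i,\ \|f\|_\infty\le1\big\}.$$

This function is nonincreasing. Applying Definition 2.2 to $M^tf$ shows that $\zeta(t)\to0$ for aperiodic Liouville families.

A *Markov coupling* for $M$ is a Markov chain on pairs whose step from $(j,k)$ has marginals $M_j$ and $M_k$, and which never leaves the diagonal. Let $r_t(j,k)$ be the probability that it is off the diagonal after $t$ steps.

**Definition 2.3.** The family is *diffusive* with constant $C_0$ if each mask has a Markov coupling such that, for all $i$, $T\ge1$ and $t\ge0$,

$$\sum_{j,k}(M^T)_{ij}(M^T)_{ik}\,r_t(j,k)^2\le\frac{C_0T}{t+1}.$$

In words, two walks that have moved independently for $T$ steps can be reunited in a time of order $T$. The following examples are proved in Appendix D.

**Proposition 2.4.**

1. The causal windows $\{j:i-w<j\le i\}$, $w\ge2$, and the symmetric windows $\{j:|i-j|\le w\}$, $w\ge1$, with uniform weights, form a diffusive family with an absolute constant. This includes the causal and full masks. Kronecker products of two such masks are also diffusive.
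2. Translation-invariant masks on finite abelian groups satisfy $\zeta(t)\le1/(t+1)$.
3. Let $M_i$ be uniform on $i$ and its neighbors in a $k$-regular graph, with $k$ fixed. If the sizes are unbounded and the second singular values are at most some $\lambda<1$, the family is aperiodic and not Liouville.

## 3. The Lipschitz Constant of Deep Attention in Different Regimes

Fix $\mathcal M$, $h$, $\beta$ and $d$. Let $\Lambda(L)$ be the supremum of $\mathrm{Lip}_\infty$ over all nonexpansive Transformers of depth $L$ with a mask in $\mathcal M$. Multiplying layerwise bounds gives $\Lambda(L)\le(1+2\beta)^L$ (Appendix A.1). The results of this section are proved in Appendix B.

### 3.1 A Dichotomy

**Theorem 3.1.** Let $\mathcal M$ be aperiodic, $h\in(0,1]$ and $d\ge2$.

1. If $\mathcal M$ is Liouville, then $\log\Lambda(L)=o(L)$ for every $\beta$.
2. Otherwise there is $c>0$, depending only on $\mathcal M$, such that for all $\beta$ and $L$,
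$$(ch\beta)^L\le\Lambda(L)\le(1+2\beta)^L.$$

The conclusion of part 1 holds for any family with $\zeta(t)\to0$. The lower bound in part 2 needs no query biases and also holds for $\mathrm{Lip}_2$.

The exponential growth rate is therefore either zero for all $\beta$, or $\log\beta+O(1)$ as $\beta\to\infty$. Fast mixing is not the criterion. Expanders, an ingredient of some sparse Transformers (Shirzad et al., 2023), mix in $O(\log n)$ steps and allow exponential growth. Narrow sliding windows mix far more slowly and do not.

The assumption on $\Phi_t$ cannot be relaxed to $(1+\delta)$-Lipschitz for any $\delta>0$. Take the full mask, scalar tokens $(-1,0,1)$, $A=\beta$ and $V=1$, and let $\Phi$ clip $(1+\delta)x$ to $[-1,1]$. For large $\beta$ this input is a fixed point, and each layer multiplies a perturbation of the middle token by at least $2h\beta/3$.

### 3.2 Polynomial and Bounded Growth

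**Diffusive regime.** For the most common masks the growth is much slower than Theorem 3.1 guarantees.

**Theorem 3.2.** If $\mathcal M$ is diffusive, there is $C=C(\beta,h,C_0)$, independent of $d$, such that for all $L$,

$$\Lambda(L)\le(L+1)^C.$$

Hence $\mathrm{Lip}_2\le\sqrt n\,(L+1)^C$. The polynomial cannot be replaced by a constant, at least when position-dependent query biases are allowed.

**Proposition 3.3.** For $h=1$ and causal windows of width 2, there are absolute constants $c,C>0$ such that $\limsup_{L\to\infty}\log\Lambda(L)/\log L\ge c\beta-C$.

**Small score regime.** Below a fixed score threshold, neither the mask nor the depth matters.

**Proposition 3.4.** If $\beta\le1/4$, then $\Lambda(L)\le2$ for every family of masks and every $L$.

## 4. Tight Bounds on the Lipschitz Constant of Deep Causal Attention

In the Frobenius norm, causal averaging itself expands, because early tokens are reused by all later ones. Define

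$$\lambda(a)=1-h+\frac h{1-a},\qquad H(n,L)=\min_{0\le a\le1/2}n^{1/2-a}\lambda(a)^L.$$

**Theorem 4.1.** Let $n\ge2$, $L\ge1$ and $\tau=\min(L,\log n)$. There is $C=C(\beta,h)$ with the following properties.

1. Every causal nonexpansive Transformer satisfies
$$\mathrm{Lip}_2\le e^{C\sqrt\tau}H(n,L),\qquad\mathrm{Lip}_\infty\le(2+\tau)^C.$$
2. If moreover $V_t=I$ and $\Phi_t=\mathrm{id}$, then $\mathrm{Lip}_2\ge e^{-C\sqrt\tau}H(n,L)$, whatever the queries and keys.
3. If $h=1$ and $\Phi_t=\mathrm{id}$, both bounds on $\mathrm{Lip}_2$ hold for all admissible $V_t$, with $H$ multiplied by $\|V_{L-1}\cdots V_0\|$.
4. With the full mask instead, every nonexpansive Transformer satisfies $\mathrm{Lip}_2\le C$.

The proof is in Appendix C. For $h=1$,

$$H(n,L)=\begin{cases}2^L,&L\le\frac12\log n,\\[2pt] n^{-1/2}\,(e\log n/L)^L,&\frac12\log n\le L\le\log n,\\[2pt] \sqrt n,&L\ge\log n.\end{cases}$$

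So depth separates masked from unmasked attention. At fixed $\beta$, unmasked networks have a bounded Lipschitz constant. Causal ones with identity values and no feed-forward maps reach $n^{1/2+o(1)}$ for every choice of queries and keys.

The base 2 is the constant in Hardy's inequality. It is already present for one layer with $A=0$. The masked mean-field bound of Castin et al. (2024, Theorem 4.4) equals $\|V\|$ in that case, so it needs an additional factor. We do not use that bound.

## Conclusion

For nonexpansive Transformers with bounded scores and aperiodic masks, exponential sensitivity to the input is possible exactly when the mask fails the Liouville property. For causal and windowed attention, the sensitivity of each output token grows at most polynomially with depth.

Apart from Proposition 3.4, our upper bounds describe growth rates and are not numerical certificates. Their constants grow very quickly with $\beta$, and the $o(L)$ term in Theorem 3.1 also depends on $d$. We treat one head per layer, and do not cover rotary embeddings or normalization layers that expand distances. We also do not know whether polynomial growth occurs on the masks of Proposition 2.4(1) without positional biases.

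## A. Toolbox

By rescaling we take $R=1$, so that $|q_i^t|\le\beta$. We set

$$U=(1-h)I+hM,\qquad \bar x_i^t=\sum_jM_{ij}x_j^t,\qquad v_i^t=\sum_jP_{ij}^t|x_j^t-m_i^t|^2\le1.$$

### A.1 One Layer

We omit the layer index here.

**Lemma A.1.** With $\kappa=e^{2\beta}/4$,

$$P_{ij}\le M_{ij}e^{\beta|x_j-\bar x_i|},\qquad \mathrm{KL}(P_i\|M_i)\le\kappa v_i,\qquad |m_i-\bar x_i|\le\beta e^{2\beta}v_i.$$

*Proof.* By Jensen's inequality the denominator of $P_{ij}$ is at least $e^{q_i\cdot\bar x_i}$, which gives the first bound.

Let $s_j=q_i\cdot(x_j-m_i)$. Under $P_i$ it is centered, bounded by $2\beta$, and has variance at most $\beta^2v_i$. Since $M_{ij}\propto P_{ij}e^{-s_j}$, we have $\mathrm{KL}(P_i\|M_i)=\log\sum_jP_{ij}e^{-s_j}$. The second bound follows from $e^{-s}\le1-s+\kappa s^2/\beta^2$ for $|s|\le2\beta$.

For $\theta\in[0,1]$, the law proportional to $P_{ij}e^{-\theta s_j}$ is at most $e^{2\beta}P_i$. Its covariance therefore has trace at most $e^{2\beta}v_i$. Its mean moves from $m_i$ to $\bar x_i$ with velocity equal to this covariance applied to $-q_i$. This gives the third bound. ∎

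To bound Lipschitz constants, move the input along a segment. All tokens are Lipschitz functions of the parameter, hence differentiable almost everywhere, and $\Phi$ does not increase their speed. It is enough to compare input and output velocities. Differentiation gives

$$\dot m_i=\sum_jP_{ij}\big[\dot x_j+(q_i\cdot\dot x_j)(x_j-m_i)\big]+\mathrm{Cov}_{P_i}(x)A\dot x_i.\tag{1}$$

Let $\mu$ and $s^2$ be the mean and total variance of $(\dot x_j)_j$ under $P_i$. In the middle term we may replace $\dot x_j$ by $\dot x_j-\mu$. So the sum in (1) has norm at most $|\mu|+\beta\sqrt{v_i}\,s$. By Cauchy–Schwarz,

$$|\dot m_i|\le(1+\beta^2v_i)^{1/2}\Big(\sum_jP_{ij}|\dot x_j|^2\Big)^{1/2}+\beta v_i|\dot x_i|.\tag{2}$$

This yields $\mathrm{Lip}_\infty\le(1+2\beta)^L$, and also

$$\mathrm{Lip}_\infty\le\sup_{X^0}\ \exp\Big((\beta+\beta^2)\sum_{t<L}\max_iv_i^t\Big).\tag{3}$$

### A.2 Two Backward Walks

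Fix an input, a layer $\ell$ and starting positions $I_0,I_0'$. Let $\omega_1,\dots,\omega_\ell$ be independent Bernoulli($h$) coins. If $\omega_{u+1}=0$, both walks stay in place. Otherwise they jump independently according to rows $I_u$ and $I_u'$ of $P^{\ell-u-1}$.

Call this law $\mathbb P$, with expectation $\mathbb E$ and natural filtration $(\mathcal F_u)$. Let $\mathbb Q$ be the law obtained by using $M$ for all jumps. Put

$$Z_u=\big|x^{\ell-u}_{I_u}-x^{\ell-u}_{I_u'}\big|\in[0,2],\qquad\mathcal E_u=\mathbb EZ_u^2.$$

**Lemma A.2.** Under $\mathbb P$, the process $Z$ is a submartingale and

$$\mathbb E[Z_{u+1}^2\mid\mathcal F_u]\ge Z_u^2+h\big(v^{\ell-u-1}_{I_u}+v^{\ell-u-1}_{I'_u}\big).\tag{4}$$

For $s<s'$, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on steps $s+1,\dots,s'$, given $\mathcal F_s$, has expectation at most $\kappa(\mathcal E_{s'}-\mathcal E_s)$. Every event $E$ satisfies

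$$\mathbb P(E)\le\frac{4\kappa+1}{\log(1/\mathbb Q(E))}.\tag{5}$$

*Proof.* Nonexpansiveness gives

$$|x_i^{t+1}-x_j^{t+1}|\le(1-h)|x_i^t-x_j^t|+h|m_i^t-m_j^t|.\tag{6}$$

With Jensen's inequality this is the submartingale property. Independent tokens drawn from $P_i^t$ and $P_j^t$ have mean squared distance $|m_i^t-m_j^t|^2+v_i^t+v_j^t$. Squaring (6) and using convexity gives (4).

By Lemma A.1, one step from $(i,j)$ has relative entropy at most $\kappa h(v_i^t+v_j^t)$. The chain rule and (4) give the entropy bound. In particular $\mathrm{KL}(\mathbb P\|\mathbb Q)\le4\kappa$. Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$, hence (5). ∎

For $I_0=i$ and $t\le\ell$, define

$$D_i(\ell,t)=\mathbb E\sum_{u<t}v_{I_u}^{\ell-u-1}.$$

The first $t$ steps of $I$ alone have relative entropy at most $\kappa D_i(\ell,t)$. If both walks start at $i$, they are i.i.d. given the coins. Since a law on $B_1$ has variance at most 1, (4) then gives

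$$2hD_i(\ell,t)\le\mathcal E_t\le2.\tag{7}$$

## B. Proofs of Section 3

### B.1 Proof of Theorem 3.1, Part 1

Assume $\zeta(t)\to0$. By (3), it suffices to show that $v_i^t\to0$ uniformly over masks, networks, inputs and positions.

Let $N_t$ be binomial with parameters $(t,h)$, so that $\bar\zeta(t):=\mathbb E\zeta(N_t)\to0$. Given an integer $p$, choose $1=T_0<\dots<T_p$ with

$$2T_ke^{4\beta T_k}\,\bar\zeta(T_{k+1}-T_k)\le1/p\qquad(k<p).$$

Take $\ell\ge T_p$ and start both walks at $i$. Since $\mathcal E$ is nondecreasing and at most 2, some $k$ satisfies $\mathcal E_{T_{k+1}}-\mathcal E_{T_k}\le2/p$. Write $T=T_k$ and $t=T_{k+1}-T_k$, and let

$$G=G(I_T,I_T')=\mathbb E_{\mathbb Q}[Z_{T+t}\mid\mathcal F_T].$$

*Step 1: $Z_T$ is close to $G$.* Let $W=\mathbb E[Z_{T+t}\mid\mathcal F_T]$. Since $W\ge Z_T\ge0$,

$$\mathbb E(W-Z_T)^2\le\mathbb E(W^2-Z_T^2)\le2/p.$$

Pinsker's inequality and Lemma A.2 give $\mathbb E|W-G|\le2\sqrt{\kappa/p}$.

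*Step 2: $G$ is almost determined by the coins.* Let $\omega=(\omega_1,\dots,\omega_T)$ and $\gamma(\omega)=\mathbb E_{\mathbb Q}[G\mid\omega]$. Under $\mathbb Q$ given $\omega$, the positions $I_T,I_T'$ are independent endpoints of $M$-walks with at most $T$ steps. Summing the variances of martingale increments gives, for $\|g\|_\infty\le1$,

$$\mathrm{Var}_{\mathbb Q}\big(M^Ng(I_T)\mid\omega\big)\le T\zeta(N).$$

With either argument fixed, $G-1$ is an average of such functions $M^Ng$, with $N$ distributed as $N_t$. Convexity of the variance and the Efron–Stein inequality give $\mathbb E_{\mathbb Q}(G-\gamma)^2\le2T\bar\zeta(t)$. On $\mathcal F_T$ we have $\mathbb P\le e^{4\beta T}\mathbb Q$, so $\mathbb E(G-\gamma)^2\le1/p$. Together with Step 1,

$$\mathbb E|Z_T-\gamma(\omega)|\le\delta_p:=(3+2\sqrt\kappa)/\sqrt p.$$

*Step 3: $\gamma$ is small.* Partition $B_1$ into $\mathcal N=\mathcal N(\varepsilon,d)$ sets of diameter at most $\varepsilon$. Under $\mathbb P$ given $\omega$, the variable $Z_T$ is the distance between two i.i.d. points. They lie in the same set with probability at least $1/\mathcal N$. Therefore

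$$\gamma(\omega)-\varepsilon\le\mathcal N\,\mathbb E\big[|Z_T-\gamma|\mid\omega\big].$$

It follows that $\mathbb EZ_T\le\varepsilon+(\mathcal N+1)\delta_p$. By (7),

$$2hv_i^{\ell-1}\le\mathcal E_1\le\mathcal E_T\le2\mathbb EZ_T\le2\varepsilon+2(\mathcal N+1)\delta_p.$$

Choose $\varepsilon$ small and then $p$ large. The threshold $T_p$ does not depend on the mask in $\mathcal M$, the network or the input. ∎

### B.2 Proof of Theorem 3.1, Part 2

Since $\mathcal M$ is not Liouville, there is $c>0$ with the following property. For every $\delta>0$ there are $M$, $f$ and $i$ with

$$\|f\|_\infty\le\tfrac12,\qquad\|Mf-f\|_\infty\le\delta,\qquad\mathrm{Var}_{M_i}(f)\ge3c.$$

Write $u_j,y_j$ for the first two coordinates of token $j$. Take $V_t=I$, $b=0$ and $A_t=\beta e_1e_2^\top$, so that the scores are $\beta y_ju_k$. The input is $x_j^0=f_je_1$.

We build $\Phi_t$ inductively so that, on this input, $y^t=0$ and $\|u^t\|_\infty\le1/2$. Then $P^t=M$, and the arguments of $\Phi_t$ are $w_je_1$ with $w=Uu^t$. Choose $0<\eta\le\min(\delta,1/4)$ such that no $j$ has $0<|w_j-w_i|\le2\eta$. Let $\psi$ be the polygonal curve with $\psi(w_i)=w_ie_1$ and

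$$\psi'(s)=\begin{cases}(e_1+e_2)/\sqrt2,&|s-w_i|<\eta,\\ (e_1-e_2)/\sqrt2,&\eta<|s-w_i|<2\eta,\\ e_1,&|s-w_i|>2\eta.\end{cases}$$

Set $\Phi_t(x)=\psi(x\cdot e_1)$. This is a 1-Lipschitz ReLU network that maps $B_1$ into itself. It keeps each $w_je_1$ on the first axis and moves it toward $w_ie_1$ by at most $\eta$. This closes the induction and gives $\|u^t-f\|_\infty\le2t\delta$. For $\delta$ small enough in terms of $L$, we get $\mathrm{Var}_{M_i}(u^t)\ge2c$ for all $t<L$.

The network is differentiable at this input. Perturb only token $i$, in the direction $e_2$. By (1),

$$\dot w_j=(U\dot u^t)_j+h\beta\,\mathrm{Var}_{M_j}(u^t)\,\dot y_j^t.$$

Each $\psi'(w_j)$ has nonnegative coordinates, so all $\dot u_j^t$ and $\dot y_j^t$ stay nonnegative. Hence $\dot y_i^{t+1}=\dot w_i/\sqrt2\ge ch\beta\,\dot y_i^t$, and $\dot y_i^L\ge(ch\beta)^L$. ∎

### B.3 Proof of Theorem 3.2

Constants $C$ depend only on $\beta,h,C_0$. Let $S$ be the transition operator of the chain on pairs that takes a step of the Markov coupling with probability $h$, and otherwise stays in place. Put

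$$\rho_0=\mathbf 1_{i\ne j},\qquad\rho_t=S^t\rho_0=\mathbb Er_{N_t},\qquad\Delta^t(i,j)=|x_i^t-x_j^t|.$$

For a function $g$ on pairs, let $\|g\|_*^2=\max_i\sum_{j,k}M_{ij}M_{ik}\,g(j,k)^2$. Set $\sigma_t=\|\Delta^t\|_*$, so that $v_i^t\le C\sigma_t^2$. Since $\mathbb E(N_t+1)^{-1}\le1/(h(t+1))$, Definition 2.3 gives, for walks with a common start,

$$\|\rho_t\|_*^2\le\frac C{t+1},\qquad\mathbb E_{\mathbb Q}\,\rho_t(I_T,I_T')^2\le\frac{CT}{t+1}.\tag{8}$$

In (6), replace $m_i^t,m_j^t$ by $\bar x_i^t,\bar x_j^t$ using Lemma A.1, and apply the coupling. With $C_1=\beta e^{2\beta}$, this gives

$$\Delta^{t+1}(i,j)\le S\Delta^t(i,j)+C_1(v_i^t+v_j^t)\rho_0(i,j).\tag{9}$$

*Step 1: a pointwise estimate.* We claim that for $t\le\ell$,

$$\Delta^\ell(i,j)\le2\rho_t(i,j)+C\sqrt{D_i(\ell,t)}+C\sqrt{D_j(\ell,t)}.\tag{10}$$

Run the $S$-chain $(J_u,J_u')$ from $(i,j)$, and let $\eta_u=C_1(v^{\ell-u-1}_{J_u}+v^{\ell-u-1}_{J'_u})$. By (9), the process $\Delta^{\ell-u}(J_u,J_u')+\sum_{k<u}\eta_k$ is a submartingale. Stop it at the first $u<t$ with $\eta_0+\dots+\eta_u>1$, or at $t$ if there is none. Since $\Delta\le2\rho_0$,

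$$\Delta^\ell(i,j)\le2\rho_t(i,j)+3\,\mathbb E_S\min\Big(1,\sum_{u<t}\eta_u\Big).$$

Split the last term into the contributions of the two coordinates. Each coordinate has the law of one walk under $\mathbb Q$. By Pinsker's inequality, passing to $\mathbb P$ changes the first contribution by at most $\sqrt{\kappa D_i(\ell,t)/2}$. Under $\mathbb P$ that contribution is at most $\min(1,C_1D_i(\ell,t))\le\sqrt{C_1D_i(\ell,t)}$. The second is treated in the same way, which proves (10).

*Step 2: small oscillation at a scale proportional to depth.* We claim that for each $\varepsilon>0$ there is an integer $K=K(\varepsilon,\beta,h,C_0)$ such that

$$\Delta^\ell\le2\rho_{\lfloor\ell/K\rfloor}+\varepsilon\rho_0\qquad(\ell\ge K).\tag{11}$$

Take integers $p,\Gamma\ge2$, and set $K=\Gamma^p$ and $T_k=\Gamma^k\lfloor\ell/K\rfloor$. Start both walks at $i$. Choose $k<p$ with $\mathcal E_{T_{k+1}}-\mathcal E_{T_k}\le2/p$, and put $T=T_k$ and $t=(\Gamma-1)T$. By (4),

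$$\mathbb E\big[D_{I_T}(\ell-T,t)+D_{I'_T}(\ell-T,t)\big]\le\frac2{hp}.$$

Applying (10) at layer $\ell-T$ gives

$$\mathbb EZ_T\le2\,\mathbb E\rho_t(I_T,I_T')+C/\sqrt p.$$

By (8), the event $\rho_t(I_T,I_T')>\Gamma^{-1/4}$ has $\mathbb Q$-probability at most $C\Gamma^{-1/2}$. By (5), its $\mathbb P$-probability tends to zero uniformly as $\Gamma\to\infty$. So $\mathbb EZ_T$ is uniformly small for large $p$ and $\Gamma$. The same holds for $D_i(\ell,T_0)$, because $2hD_i(\ell,T_0)\le\mathcal E_T\le2\mathbb EZ_T$. Since $i$ was arbitrary, (10) with $t=T_0$ proves (11).

In particular, (8) and (11) show that $\sigma_t\to0$ uniformly.

*Step 3: the rate.* Iterating (9) gives, for $s\le t$,

$$\Delta^t\le S^s\Delta^{t-s}+C\sum_{u<s}\sigma_{t-1-u}^2\,\rho_u.\tag{12}$$

Fix $\theta\in(0,1/2]$, and let $K$ correspond to $\varepsilon=\theta^2$ in (11). Put

$$g=\max\Big(t^{-1/2},\ \max_{t/2\le t'<t}\sigma_{t'}\Big),\qquad s=\lceil\theta^2/g^2\rceil.$$

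For $t$ beyond a uniform threshold, $t\ge2K$ and $g\le\theta$. Then $s\le2\theta^2/g^2\le t/2$. Insert (11), at layer $t-s$, into (12) and take the norm $\|\cdot\|_*$. By (8),

$$\sigma_t\le C\Big(\sqrt{K/t}+\frac{\theta^2}{\sqrt s}+g^2\sqrt s\Big)\le C\sqrt{K/t}+3C\theta g.$$

Here $C$ does not depend on $\theta$. Choose $\theta$ with $3C\theta\le1/2$, so that $\sigma_t\le g/2+C'/\sqrt t$.

Suppose that $\sigma_{t'}\le G/\sqrt{t'}$ for $1\le t'<t$, where $G\ge\max(1,4C')$. Then $g\le\sqrt2\,G/\sqrt t$, and hence $\sigma_t\le G/\sqrt t$. Since $\sigma_t\le2$, enlarging $G$ covers the layers before the threshold. By induction,

$$\sigma_t^2\le\frac C{t+1}\qquad(t\ge0).\tag{13}$$

Together with (3), this proves the theorem. ∎

### B.4 Proof of Proposition 3.3

Let $L$ be a power of two and $n=L+2$. Use scalar tokens, $V_t=1$, $\Phi_t=\mathrm{id}$ and the input $f_j=\mathbf 1_{j\ge2}$. Take $A_t=\beta/2$ and $b_{t,j}=-\frac\beta2(M^tf)_j$. On this input all queries vanish and $X^t=M^tf$. By (1), layer $t$ has Jacobian $M+\frac\beta2\mathrm{diag}(v^t)$, where

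$$v_j^t=\tfrac14\Pr\big(\mathrm{Bin}(t,\tfrac12)=j-2\big)^2.$$

For large $t$, Stirling's formula gives $v_j^t\ge c/t$ in the tube $|j-2-t/2|\le\sqrt t$.

Let $j_L,j_{L-1},\dots,j_0$ be the $M$-walk from $j_L=L/2+2$. Row $j_L$ of the full Jacobian has sum

$$\mathbb E\prod_{t:\,j_t=j_{t+1}}(1+\beta v_{j_t}^t).$$

Suppose the walk is within $\sqrt{2s}/2$ of the center of the tube at time $2s$. By Donsker's theorem, for large $s$, with probability at least an absolute $c_0>0$ it stays within $\sqrt s$ of the center until time $s$ and ends within $\sqrt s/2$. On this event it pauses at least $s/3$ times. If also $s\ge\beta$, these pauses contribute a factor at least $e^{c_1\beta}$, with $c_1>0$ absolute. There are $\log_2L-O_\beta(1)$ such dyadic blocks, so the Markov property gives $\Lambda(L)\ge(c_0e^{c_1\beta})^{\log_2L-O_\beta(1)}$. ∎

### B.5 Proof of Proposition 3.4

Suppose $\max_i|\dot x_i^0|\le1$, and let $G=\max_{t\le L,\,i}|\dot x_i^t|$. For $\beta\le1/4$ we have $2\beta^2+2\beta\sqrt{1+\beta^2}\le3/4$. Squaring (2) therefore gives

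$$|\dot x_i^{t+1}|^2\le(1-h)|\dot x_i^t|^2+h\sum_jP_{ij}^t|\dot x_j^t|^2+\tfrac34hv_i^tG^2.$$

Iterate along the backward walk and use (7). We obtain $|\dot x_i^\ell|^2\le1+\frac34hD_i(\ell,\ell)G^2\le1+\frac34G^2$ for all $i$ and $\ell$. Hence $G\le2$. ∎

## C. Proof of Theorem 4.1

Constants depend only on $\beta$ and $h$. The mask is causal except in part 4.

**Oscillation of the tokens.** Let $\varepsilon_t\le2$ be the least number such that

$$|x_i^t-x_j^t|\le\varepsilon_t\big(1+\log(i/j)\big)\qquad(j\le i).$$

Equations (15) and (16) below give $\rho_t(i,j)\le C(1+\log(i/j))/\sqrt{t+1}$. Use (12) with $s=\lfloor t/2\rfloor$, together with $\Delta\le2\rho_0$ and (13). This gives $\varepsilon_t\le C/\sqrt{t+1}$.

For late layers, let $\delta_t=\max_i|x_i^t-x_1^t|$. Lemma A.2 for walks started at $(i,1)$ shows that $\delta_t$ is nonincreasing and that $|x_i^{t+s}-x_1^{t+s}|\le\delta_t\,\mathbb P(I_s\ne1)$. Under $\mathbb Q$, each jump halves the expectation of $I-1$. So for $s\ge(4/h)\log n$,

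$$\mathbb Q(I_s\ne1)\le n(1-h/2)^s\le e^{-hs/4}.$$

By (5), $\delta_{t+s}\le(C_2/s)\delta_t$ for a constant $C_2$. Take $s=\lceil\max(2C_2,(4/h)\log n)\rceil$. Then

$$\sum_{t\ge s}\delta_t\le2s\sum_{k\ge1}(C_2/s)^k\le4C_2.$$

Since $\varepsilon_t\le2\delta_t$, we conclude that

$$\sum_{t<L}\varepsilon_t\le C\sqrt\tau,\qquad\sum_{t<L}\varepsilon_t^2\le C\log(2+\tau).\tag{14}$$

**Part 1.** The first two moments of $\log(i/j)$ under $M_i$ are at most 1 and 2. Hence $v_i^t\le C\varepsilon_t^2$, and (3) gives the bound on $\mathrm{Lip}_\infty$.

Likewise, $|x_j^t-\bar x_i^t|$ and $|x_j^t-m_i^t|$ are at most $C\varepsilon_t(1+\log(i/j))$. Both are also at most 2, so Lemma A.1 gives

$$P^t_{ij}\big(1+\beta|x_j^t-m_i^t|\big)\le M_{ij}\Big(1+C\varepsilon_t\big(1+\log(i/j)\big)\Big).$$

For $j\le i$ we have $(M^2)_{ij}=\frac1i\sum_{k=j}^i\frac1k\ge M_{ij}\log(i/j)$. By (1), the vector $\xi^t=(|\dot x_i^t|)_i$ therefore satisfies, entrywise,

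$$\xi^{t+1}\le\big(U+C\varepsilon_t(I+M+M^2)\big)\xi^t.$$

Hardy's inequality states that $\|M\|_{q\to q}\le q/(q-1)$ for $q>1$ (Hardy et al., 1952, Theorem 326). For $q=\infty$ the norm is 1. Taking $q=1/a\in[2,\infty]$ and using (14),

$$\|\xi^L\|_2\le n^{1/2-a}\|\xi^L\|_q\le n^{1/2-a}\lambda(a)^Le^{C\sqrt\tau}\|\xi^0\|_2.$$

It remains to minimize over $a$.

**Part 2.** At the zero input, (1) shows that the Jacobian is $U^L\otimes I$. We bound $\|U^L\|_{2\to2}$ from below.

The $U$-walk can be written $I_u=\lceil I_{u-1}e^{-E_u}\rceil$. Here the $E_u$ are independent, equal to zero with probability $1-h$, and otherwise standard exponential. Thus $\mathbb Ee^{aE_u}=\lambda(a)$. With $\Sigma=\sum_{u\le L}E_u$,

$$I_L\le I_0e^{-\Sigma}+W,\qquad W=\sum_{u:\,E_u>0}\exp\Big(-\sum_{u'>u}E_{u'}\Big).$$

Fix $a\in[0,1/2]$, let $\mu=\lambda'(a)/\lambda(a)\ge h$, and suppose that $L\mu\le\log n$. Tilt the law by $e^{a\Sigma}/\lambda(a)^L$. The $E_u$ remain independent, with mean $\mu$ and variance at most 8. The nonzero ones are exponential of rate $1-a$, so for them $e^{-E_u}$ has mean at most $1/2$. The tilted mean of $W$ is therefore at most 2.

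By the Markov and Chebyshev inequalities, the event

$$W\le8,\qquad|\Sigma-L\mu|\le6\sqrt L$$

has tilted probability at least $1/2$. Its original probability is at least $\frac12\lambda(a)^Le^{-aL\mu-3\sqrt L}$. On this event, $I_L\le10$ for every start $I_0\le\lceil e^{L\mu-6\sqrt L}\rceil\le n$. Summing over these starts,

$$\|U^L\mathbf 1_{\{j\le10\}}\|_2\ge\tfrac12\lambda(a)^Le^{(1/2-a)L\mu-6\sqrt L}.$$

Now let $a$ be the minimizer defining $H$. If $a>0$, optimality gives $L\mu\le\log n$, with equality unless $a=1/2$. The right side is then $\frac12He^{-6\sqrt L}$, and $L\le\tau/h$.

If $a=0$, then $H=\sqrt n$ and $Lh\ge\log n$. Apply the estimate at depth $\lfloor(\log n)/h\rfloor\le L$. This suffices because the walk never moves right, so $U^t\mathbf 1_{\{j\le10\}}$ is nondecreasing in $t$.

**Part 3.** Let $\Pi_t=V_{t-1}\cdots V_0$. Then $x_i^t=\Pi_ty_i^t$, where $y$ follows the network with identity values, matrices $\Pi_t^\top A_t\Pi_t$ and biases $\Pi_t^\top b_{t,i}$. These obey the same bound $\beta$, so part 1 gives the upper bound. At the zero input the Jacobian is $M^L\otimes\Pi_L$, so the proof of part 2 gives the lower bound.

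**Part 4.** For the full mask, two walks can be coupled in one jump. By (11), the diameter $\delta'_t$ of the tokens tends to zero uniformly. By (9), $\delta'_{t+1}\le(1-h)\delta'_t+2C_1(\delta'_t)^2$. Hence $\sum_t\delta'_t\le C$. Lemma A.1 and (1) give $\xi^{t+1}\le(U+C\delta'_t(I+M))\xi^t$. Since $\|M\|_{2\to2}=1$, the product of these factors is bounded. ∎

## D. Proof of Proposition 2.4

**Windows.** Let $W_i$ be the support of $M_i$. We first find an increasing function $\varphi$ on positions such that:

- $M\varphi-\varphi$ is nonincreasing;
- consecutive values of $\varphi$ on $W_i$ differ by at least $1/|W_i|$;
- $\mathrm{Var}_{M_i}(\varphi)\le C$, with $C$ absolute.

For symmetric windows we may assume $w\le n-1$, and $\varphi(i)=i/w$ works.

For causal windows, let $\varphi(i)$ be the expected time for the $M$-walk to reach 1. Then $M\varphi-\varphi=-\mathbf 1_{i\ge2}$. Solving this equation gives $\varphi(i)=1+\sum_{k<i}1/k$ for $2\le i\le w$. For $i>w$, each increment of $\varphi$ is the average of the preceding $w-1$ increments. This proves the first two properties.

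Under $M_i$, the nonnegative variable $\varphi(i)-\varphi(j)$ has mean at most 1. Hence $\varphi(i)-\varphi(i-\lfloor|W_i|/2\rfloor)\le2$. For $i\ge2$, this step decreases $i$ by at least $\min(i,w)/3$. Iterating gives

$$\varphi(i)-\varphi(j)\le C\big(1+\log(i/j)\big)\qquad(j\in W_i),\tag{15}$$

which implies the third property.

Couple $M_i$ and $M_{i'}$ maximally. On failure, draw independently from the two residual laws. The endpoints of $W_i$ are nondecreasing in $i$, so this coupling preserves order. Therefore

$$\Psi(i,i')=|\varphi(i)-\varphi(i')|+\mathbf 1_{i\ne i'}$$

is a supermartingale along the coupled chain.

From a pair $i<i'$, the value of $\Psi$ changes by at least $1/8$ with probability at least $1/4$. This is clear if the walks meet with probability at least $1/4$. Otherwise, condition on failure and on the new lower position. The new upper position has atoms at most $4/(3k)$, where $k=|W_{i'}|\ge2$. At most $\lceil k/4\rceil\le k/2$ of its values change $\Psi$ by less than $1/8$. So the required probability is at least $\frac34\cdot\frac13$.

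We now use a standard hitting-time argument (compare Levin and Peres, 2017, Chapter 17). Since $e^{-y}\ge1-y+\frac13\min(y^2,1)$, each step off the diagonal multiplies the conditional expectation of $e^{-a\Psi}$ by at least $1+ca^2$, for $0<a\le1$. If $\Theta$ is the meeting time, optional stopping gives

$$e^{-a\Psi(i,i')}\le\mathbb E(1+ca^2)^{-\min(\Theta,t)}\le1-r_t(i,i')\big(1-(1+ca^2)^{-t}\big).$$

Taking $a=t^{-1/2}$, and using $r_0\le\Psi$ for $t=0$,

$$r_t(i,i')\le\frac{C\,\Psi(i,i')}{\sqrt{t+1}}.\tag{16}$$

Finally, order preservation and the first property give $|M\varphi(i)-M\varphi(i')|\le|\varphi(i)-\varphi(i')|$. For two independent $M$-walks, the mean squared difference of their $\varphi$-values thus grows by at most a constant per step. After $T$ steps from a common start, $\mathbb E\Psi^2\le CT$. With (16), this verifies Definition 2.3. For a Kronecker product, couple the two coordinates separately and use a union bound.

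**Translation-invariant masks.** Put $\mathcal Vf=M(f^2)-(Mf)^2$, so that $\mathcal Vf(i)=\mathrm{Var}_{M_i}(f)$. Since $Mf$ is an average of translates of $f$, convexity gives $\mathcal V(Mf)\le M\mathcal Vf$. For $\|f\|_\infty\le1$,

$$(t+1)\mathcal V(M^tf)\le\sum_{s=0}^tM^{t-s}\mathcal V(M^sf)=M^{t+1}(f^2)-(M^{t+1}f)^2\le1.$$

**Expanders.** The family is aperiodic because $M_{ii}=1/(k+1)$. Suppose it is Liouville, so that $\zeta(t)\to0$. Whenever $M_{ij}>0$,

$$\|(M^t)_j-(M^{t+1})_i\|_1\le\sqrt{(k+1)\zeta(t)},\qquad(M^t)_j\le(k+1)(M^{t+1})_i.$$

Hence $\mathrm{KL}((M^t)_j\|(M^{t+1})_i)\to0$ uniformly. Because $M$ is doubly stochastic, the average of these divergences with weights $M_{ij}/n$ equals the increase in mean row entropy from $M^t$ to $M^{t+1}$. The mean row entropy of $M^t$ is therefore $o(t)$, uniformly over the family.

On the other hand, every row of $M^t$ has entropy at least $-\log\sum_j(M^t)_{ij}^2\ge-\log(1/n+\lambda^{2t})$. Letting $n\to\infty$ and then $t\to\infty$ gives a contradiction. ∎
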